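\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of Attitude Tracking for Aerobatic Helicopters: An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives elementary proofs of the stability theorems of Raj, Banavar, Abhishek, and Kothari for two attitude tracking controllers for a helicopter with first order rotor dynamics.
1.~The backstepping robust controller (BRC) makes the tracking error uniformly ultimately bounded, under bounded uncertainties, a gain condition, and a bound on the initial error. This is read off from one differential inequality, together with an explicit settling time.
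2.~The structure preserving robust controller (SPR) is almost globally asymptotically stabilizing for the nominal model, for every positive gain and every positive definite attitude weight with distinct eigenvalues. The proof of this result is the main contribution. It needs neither the spectrum of the linearized closed loop nor an invariant manifold theorem. The energy of the linearization is evaluated on the \textbf{\textit{difference}} of two trajectories. This shows that the local basin of an undesired equilibrium meets each line of a parallel family at most once, so it has measure zero by Fubini's theorem.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{erobatic} helicopters fly through every attitude, and the moment that turns the fuselage is supplied by a rotor with dynamics of its own. Raj, Banavar, Abhishek, and Kothari \cite{raj} designed two tracking controllers on $SO(3)$ that account for both facts. The BRC controller cancels the aerodynamic damping of the rotor and compensates for uncertainty; Theorem~1 of \cite{raj} bounds the resulting error. The SPR controller, which they tested in flight, keeps the damping; Theorem~2 of \cite{raj} asserts almost global asymptotic stability (AGAS) of its nominal error dynamics.

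The second theorem is the deeper one. An energy argument shows that every solution tends to one of four equilibria, and the difficulty is to show that three of them attract only a set of measure zero. The linearization is of order nine, dissipation acts only on the rotor state, and the flap cross coupling prevents a separation into individual axes. We show that the same energy argument also resolves this difficulty.

\subsection{Related Work}
Koditschek \cite{kod} established AGAS for dissipative mechanical systems, using on $SO(3)$ the modified trace function studied by Chillingworth, Marsden, and Wan \cite{cmw}. Chaturvedi, McClamroch, and Bernstein \cite{cmb} and Bayadi and Banavar \cite{bb} combine the invariance principle \cite{lasalle} with a spectral analysis of each equilibrium and invariant manifold theory. The proof in \cite{raj} follows this scheme. It quotes the classification of critical points, states without derivation that the equilibria are hyperbolic and the undesired ones unstable, and then invokes the center manifold theorem. The later tailsitter paper of the same authors \cite{tail} proceeds similarly. Benziane, Benallegue, Chitour, and Tayebi \cite{bbct} carry out the spectral step for another velocity free controller, by excluding imaginary eigenvalues and then showing that the matrix is not Hurwitz. Welde, Kvalheim, and Kumar \cite{wkk}, Geyer, Tuttas, Fichter, and Cunis \cite{gtfc}, and Li, Feng, and Tayebi \cite{lft} also pass from unstable eigenvalues to measure zero through a stable or center-stable manifold.

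Our replacement for these steps borrows from hyperbolic dynamics. Lewowicz \cite{lew} used indefinite Lyapunov functions of two points, and Zgliczy\'nski \cite{zg} used quadratic forms of the difference of two orbits to construct stable manifolds. Lemma~\ref{lem:null} below is the easy uniqueness part of such a cone argument, and we claim no novelty for its idea. That semidefinite dissipation together with observability is as good as strict dissipation is familiar from the inertia theorems of Chen \cite{chen} and Wimmer \cite{wim}. The fuselage compensator in the BRC controller goes back to Lee, Leok, and McClamroch \cite{llm}.

\subsection{Contribution}
The controllers, their Lyapunov functions, and the two theorems are those of \cite{raj}. Our observation is that the linearized energy of the SPR closed loop can itself serve as the quadratic form in a cone argument. One short energy computation is therefore used twice: on the nonlinear system it gives convergence, and on the linearization it gives measure zero. There is no need to locate closed loop eigenvalues, to split the state space into invariant subspaces, or to construct a manifold. The proof quotes no lemma of \cite{raj}, and uses only linear algebra, calculus, basic properties of flows, and Fubini's theorem. The spectral assertion of \cite{raj} is recovered afterwards as a by-product.

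For the BRC controller the saving is more modest. We keep the estimates of \cite{raj} for the compensators, but dispense with the three nested Lyapunov functions and the ultimate boundedness lemma.

Section~\ref{sec:model} recalls the model and its error dynamics. Sections~\ref{sec:brc} and~\ref{sec:spr} treat the BRC and SPR controllers, and can be read independently.

\section{Helicopter Model} \label{sec:model}
The attitude $R\in SO(3)$, body angular velocity $\omega$, and rotor moment $M$ respond to the input $\theta$ according to
\begin{equation} \label{eq:model}
\begin{gathered}
\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M+\Delta_f(t),\\
\dot M=AM-K\omega+KA_\tau\theta .
\end{gathered}
\end{equation}
Here $\hat ab=a\times b$, the inverse of the hat map is $(\cdot)^\vee$, and $J$ is symmetric positive definite. The disturbance is piecewise continuous with $\norm{\Delta_f}\le\delta_f$. The matrices $K=\diag(K_\beta,K_\beta,K_t)$ and $A_\tau=\diag(1/\tau_m,1/\tau_m,1/\tau_t)$ are positive definite, and
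\begin{equation*}
A=-A_\tau+A_k,\qquad
A_k=\begin{bmatrix}0&-k&0\\k&0&0\\0&0&0\end{bmatrix}.
\end{equation*}
Both $A_k$ and $K^{-1}A_k=A_k/K_\beta$ are skew symmetric.

Given a reference $\dot R_d=R_d\hat\omega_d$ and a desired moment $M_d$, put $R_e\triangleq R_d^TR$, $e_\omega\triangleq\omega-R_e^T\omega_d$, and $e_M\triangleq M-M_d$. Both control laws contain the derivative $\dot M_d$ along the motion, so the reference is taken smooth enough for it to exist. Differentiation gives
\begin{equation} \label{eq:err}
\begin{aligned}
\dot R_e&=R_e\hat e_\omega,\\
J\dot e_\omega&=M_d-M_0+e_M+\Delta_f,\\
\dot e_M&=Ae_M+AM_d-\dot M_d-K\omega+KA_\tau\theta,
\end{aligned}
\end{equation}
where $M_0\triangleq\omega\times J\omega-J(\hat e_\omega R_e^T\omega_d-R_e^T\dot\omega_d)$.

For a symmetric positive definite weight $P$, define
\begin{equation*}
\psi_m\triangleq\tfrac12\tr(P(I-R_e)),\qquad
e_{Rm}\triangleq\tfrac12(PR_e-R_e^TP)^\vee ,
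\end{equation*}
and write $\psi$, $e_R$ when $P=I$. Since $\tr(\hat a\hat b)=-2a\cdot b$, and only the skew part of $PR_e$ contributes to $\tr(PR_e\hat e_\omega)$,
\begin{equation} \label{eq:psidot}
\dot\psi_m=e_{Rm}\cdot e_\omega .
\end{equation}
We also use the identity, valid for every $3\times3$ matrix $X$,
\begin{equation} \label{eq:hat}
(X^T\hat a+\hat aX)^\vee=(\tr(X)I-X)a .
\end{equation}
It gives $\dot e_R=Be_\omega$ with $B\triangleq\frac12(\tr(R_e)I-R_e^T)$.

\section{Backstepping Robust Controller} \label{sec:brc}
This controller uses an estimate $\bar A_\tau$ of $A_\tau$, formed from time constants with relative error at most $\alpha<1$. Thus $D\triangleq A_\tau\bar A_\tau^{-1}$ is diagonal with entries in $[1-\alpha,1+\alpha]$. With $\tilde e_\omega\triangleq e_\omega+k_Re_R$, the control law of \cite{raj} can be written as
\begin{equation} \label{eq:brc}
\begin{aligned}
\theta&=(K\bar A_\tau)^{-1}(\bar A_\tau M_d-\delta_r+\mu_r),\\
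M_d&=M_0-k_\omega\tilde e_\omega-e_R-k_RJBe_\omega+\mu_f,\\
\delta_r&=\tilde e_\omega+A_kM_d-\dot M_d-K\omega,
\end{aligned}
\end{equation}
with the compensators
\begin{equation*}
\mu_f=\frac{-\delta_f^2\,\tilde e_\omega}{\delta_f\norm{\tilde e_\omega}+\epsilon_f},\quad
\mu_r=\frac{-\alpha}{1-\alpha}\,\frac{\norm{\delta_r}^2e_M}{\norm{\delta_r}\norm{e_M}+\epsilon_r}.
\end{equation*}
The error is measured by $z\triangleq(\norm{e_R},\norm{\tilde e_\omega},\norm{e_M})$. For $0<\xi_2<2$, set
\begin{align*}
V&\triangleq\psi+\tfrac12\tilde e_\omega\cdot J\tilde e_\omega+\tfrac12\norm{e_M}^2,\\
U_1&\triangleq\tfrac12\diag(1,\lambda_{\min}(J),1),\\
U_2&\triangleq\tfrac12\diag(2/(2-\xi_2),\lambda_{\max}(J),1),\\
W&\triangleq\diag(k_R,k_\omega,\lambda_{\min}(A_\tau)),
\end{align*}
and $\gamma\triangleq\lambda_{\min}(W)/\lambda_{\max}(U_2)$. The following is Theorem~1 of \cite{raj}, with the settling time made explicit.

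\begin{theorem} \label{thm:brc}
Let $k_R,k_\omega,\epsilon_f,\epsilon_r>0$ and $0<\xi_2<2$ satisfy $\epsilon\triangleq\epsilon_f+\epsilon_r<\gamma\xi_2$, and put $\sigma\triangleq(1-\alpha)\epsilon_r$. Every solution of \eqref{eq:err}, \eqref{eq:brc} that is in $S\triangleq\{V\le\xi_2\}$ at time $t_0$ remains in $S$, and for all $t\ge t_0+\xi_2/\sigma$ it satisfies
\begin{equation*}
\norm{z(t)}\le\mathtt b\triangleq
\left(\frac{\lambda_{\max}(U_2)\,\epsilon}{\lambda_{\min}(U_1)\lambda_{\min}(W)}\right)^{1/2}.
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{eq:err}, \eqref{eq:psidot}, and \eqref{eq:brc},
\begin{align*}
\dot\psi&=-k_R\norm{e_R}^2+e_R\cdot\tilde e_\omega,\\
J\dot{\tilde e}_\omega&=-k_\omega\tilde e_\omega-e_R+e_M+\Delta_f+\mu_f,\\
\dot e_M&=Ae_M-\tilde e_\omega+(I-D)\delta_r+D\mu_r .
\end{align*}
The cross terms cancel in $\dot V$, leaving
\begin{multline*}
\dot V\le-z\cdot Wz+\tilde e_\omega\cdot(\Delta_f+\mu_f)\\
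+e_M\cdot((I-D)\delta_r+D\mu_r).
\end{multline*}
For $r\ge0$ and $c>0$ we have $r-r^2/(r+c)\le c$. Taking $r=\delta_f\norm{\tilde e_\omega}$ bounds the second term by $\epsilon_f$. Since $\norm{I-D}\le\alpha$ and $D\ge(1-\alpha)I$, taking $r=\norm{\delta_r}\norm{e_M}$ bounds the third by $\alpha\epsilon_r$.

If $R_e$ is a rotation by the angle $\phi$, then $\psi=1-\cos\phi$ and $\norm{e_R}^2=\sin^2\phi=\psi(2-\psi)$. On $S$ we therefore have $z\cdot U_1z\le V\le z\cdot U_2z$, and so
\begin{equation*}
\dot V\le-\gamma V+\epsilon-\sigma .
\end{equation*}
Thus $\dot V\le-\sigma$ whenever $\epsilon/\gamma\le V\le\xi_2$, and $V$ crosses none of these levels upwards. The solution stays in the compact set $S$, hence exists for all $t\ge t_0$, and has $V\le\epsilon/\gamma$ from time $t_0+\xi_2/\sigma$ on. From then on $\norm z^2\le V/\lambda_{\min}(U_1)\le\mathtt b^2$.
\end{proof}

\section{Structure Preserving Robust Controller} \label{sec:spr}
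The SPR controller is
\begin{equation*}
\begin{gathered}
\theta=(KA_\tau)^{-1}(-AM_d+\dot M_d+KR_e^T\omega_d),\\
M_d=M_0-k_Re_{Rm}.
\end{gathered}
\end{equation*}
For the nominal model, with exact parameters and $\Delta_f\equiv0$, it turns \eqref{eq:err} into
\begin{equation} \label{eq:spr}
\begin{aligned}
\dot R_e&=R_e\hat e_\omega,\\
J\dot e_\omega&=-k_Re_{Rm}+e_M,\\
\dot e_M&=Ae_M-Ke_\omega .
\end{aligned}
\end{equation}

\begin{defn}
An equilibrium is \textbf{almost globally asymptotically stable} if it is asymptotically stable and the initial states whose solutions do not converge to it form a set of measure zero.
\end{defn}

The argument has three steps.
\begin{enumerate}
\item Show that any system with the structure of \eqref{eq:spr} loses energy unless it is at rest.
\item Show that a fixed point has a null local basin if its linearization strictly decreases a quadratic form that takes a negative value.
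\item Apply the first step to \eqref{eq:spr} and to its linearization.
\end{enumerate}

\begin{lemma} \label{lem:energy}
Let a scalar $\Pi$ and vectors $g,w,m$ be $C^1$ functions on $[0,T]$, $T>0$, with
\begin{equation*}
\dot\Pi=g\cdot w,\qquad J\dot w=-g+m,\qquad \dot m=Am-Kw .
\end{equation*}
Then $E\triangleq\Pi+\frac12w\cdot Jw+\frac12m\cdot K^{-1}m$ is nonincreasing, and $E(T)<E(0)$ unless $g\equiv w\equiv m\equiv0$.
\end{lemma}

\begin{proof}
We have $\dot E=m\cdot K^{-1}Am=-m\cdot K^{-1}A_\tau m$, which is negative when $m\ne0$. If $E(T)=E(0)$, then $m\equiv0$. The third equation then gives $w\equiv0$, and the second gives $g\equiv0$.
\end{proof}

\begin{lemma} \label{lem:null}
Let $F$ be a $C^1$ map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$, with $F(0)=0$ and $L\triangleq F'(0)$. Let $Q$ be a quadratic form such that $Q(u)<0$ for some $u$, and
\begin{equation} \label{eq:strict}
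Q(Ld)<Q(d)\quad\text{for all } d\ne0 .
\end{equation}
Then there is an open ball $\mathcal U$ about $0$ such that the set $Z$ of points whose orbits under $F$ stay in $\mathcal U$ and tend to $0$ has measure zero.
\end{lemma}

\begin{proof}
By compactness of the unit sphere, there is a closed ball $\mathcal B$ of matrices about $L$ such that $Q(Gd)\le Q(d)$ for all $G\in\mathcal B$ and all $d$. Choose $\mathcal U$ with $F'(\mathcal U)\subset\mathcal B$. For $x,y\in\mathcal U$ we have $F(x)-F(y)=G(x-y)$, where $G=\int_0^1F'(y+s(x-y))\,ds$ lies in $\mathcal B$ by convexity. Hence
\begin{equation*}
Q(F(x)-F(y))\le Q(x-y).
\end{equation*}
For $x,y\in Z$ this can be iterated, and gives
\begin{equation*}
Q(x-y)\ge\lim_{j\to\infty}Q(F^j(x)-F^j(y))=0 .
\end{equation*}
Since $Q(u)<0$, each line parallel to $u$ contains at most one point of $Z$. The set $Z$ is Borel because the iterates of $F$ are continuous, so it has measure zero by Fubini's theorem.
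\end{proof}

We can now prove the main result, Theorem~2 of \cite{raj}.

\begin{theorem} \label{thm:spr}
Let $P$ be symmetric positive definite with distinct eigenvalues, and let $k_R>0$. Then $(I,0,0)$ is an almost globally asymptotically stable equilibrium of \eqref{eq:spr} on $SO(3)\times\mathbb R^3\times\mathbb R^3$.
\end{theorem}

\begin{proof}
\emph{Equilibria.} These are the states with $e_{Rm}=e_\omega=e_M=0$, that is, the states $(R_{eq},0,0)$ for which $X\triangleq PR_{eq}$ is symmetric. In that case $X^2=XX^T=P^2$, so $X$ commutes with $P^2$, whose eigenvalues $p_i^2$ are distinct. In an orthonormal eigenbasis of $P$, therefore, $X=\diag(x_1,x_2,x_3)$ with $x_i=\pm p_i$. As $\det X>0$, either $R_{eq}=I$ or exactly two of the $x_i$ are negative. There are thus four equilibria.

\emph{Convergence.} Since $\psi_m=\frac14\tr((I-R_e)^TP(I-R_e))$, the function
\begin{equation*}
V_m\triangleq k_R\psi_m+\tfrac12e_\omega\cdot Je_\omega+\tfrac12e_M\cdot K^{-1}e_M
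\end{equation*}
is positive except at $(I,0,0)$, where it vanishes, and it has compact sublevel sets. By \eqref{eq:psidot}, Lemma~\ref{lem:energy} applies with $\Pi=k_R\psi_m$ and $g=k_Re_{Rm}$. So $V_m$ is nonincreasing, solutions exist and are bounded for $t\ge0$, and $(I,0,0)$ is stable.

Let $F$ be the time-one map of \eqref{eq:spr}. If $y$ is a limit point of a solution, then $V_m(F(y))=V_m(y)$, both being the limit of $V_m$ along that solution. By Lemma~\ref{lem:energy}, $y$ is an equilibrium. The limit set of a bounded solution is connected, so every solution converges to one of the four equilibria. In particular, the stable equilibrium $(I,0,0)$ is asymptotically stable.

\emph{Measure zero.} Fix an equilibrium with $R_{eq}\ne I$, and take local coordinates $(\eta,e_\omega,e_M)$ with $R_e=R_{eq}e^{\hat\eta}$. To first order, $\dot\eta=e_\omega$ and $e_{Rm}=\frac12(X\hat\eta+\hat\eta X)^\vee=H\eta$, where $H=\frac12(\tr(X)I-X)$ by \eqref{eq:hat}. The linearization is thus
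\begin{equation} \label{eq:lin}
\begin{gathered}
\dot\eta=e_\omega,\qquad J\dot e_\omega=-k_RH\eta+e_M,\\
\dot e_M=Ae_M-Ke_\omega,
\end{gathered}
\end{equation}
and its time-one map is $L=F'(0)$. In the eigenbasis of $P$,
\begin{equation*}
H=\tfrac12\diag(x_2+x_3,\;x_1+x_3,\;x_1+x_2).
\end{equation*}
No diagonal entry is zero, because the $|x_i|$ are distinct. At least one is negative, because two of the $x_i$ are. Hence the form
\begin{equation*}
Q\triangleq\tfrac12k_R\,\eta\cdot H\eta+\tfrac12e_\omega\cdot Je_\omega+\tfrac12e_M\cdot K^{-1}e_M
\end{equation*}
takes a negative value. Apply Lemma~\ref{lem:energy} to \eqref{eq:lin} with $\Pi=\frac12k_R\,\eta\cdot H\eta$ and $g=k_RH\eta$. Since $H$ is invertible, this gives \eqref{eq:strict}, and Lemma~\ref{lem:null} provides a null set $Z$.

If the solution from a state $y$ converges to this equilibrium, then $F^j(y)\in Z$ for large $j$. Each $F^j$ is a diffeomorphism onto an open set, so $\bigcup_{j\ge0}(F^j)^{-1}(Z)$ is null. The three undesired equilibria therefore attract a set of measure zero, and all other solutions converge to $(I,0,0)$.
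\end{proof}

\begin{remark}
The spectral assertion of \cite{raj} was not needed, but it follows from \eqref{eq:strict} by the usual inertia argument. The derivation of \eqref{eq:strict} is valid at all four equilibria. Extend $Q$ to complex vectors by $Q(a+ib)=Q(a)+Q(b)$. If $Lv=\lambda v$ with $v\ne0$, then $|\lambda|^2Q(v)<Q(v)$, so $|\lambda|\ne1$ and the equilibrium is hyperbolic. For $R_{eq}=I$ the form $Q$ is positive definite, so $|\lambda|<1$ and the equilibrium is locally exponentially stable. Otherwise $Q(L^ju)\le Q(u)<0$ for some $u$ and all $j\ge0$, so $L^ju\not\to0$ and some eigenvalue has $|\lambda|>1$.
\end{remark}

\begin{remark}
The rotor model enters the proof only through Lemma~\ref{lem:energy}. Theorem~\ref{thm:spr} therefore holds for \eqref{eq:spr} with any symmetric positive definite $K$ and any $A$ such that $m\cdot K^{-1}Am<0$ for all $m\ne0$.
\end{remark}

\section{Conclusion}
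Both stability theorems of \cite{raj} have been proved under their original hypotheses. The ultimate bound for the BRC controller comes from a single differential inequality. For the SPR controller, the dissipation in the rotor accounts for the whole result. Along one trajectory it forces convergence to an equilibrium, and along the difference of two trajectories it forces the basins of the undesired equilibria to have measure zero.

\end{document}
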